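\documentclass[11pt]{amsart}

\usepackage[marginratio=1:1]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\e}{\varepsilon}

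\title{Bonnet--Myers theorems for dynamic pairs with non-symmetric curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove existence theorems for conjugate points of a regular dynamic pair $(X,\VV)$, $\rk\VV=m$, whose curvature operator $K$ need not be symmetric. Jakubczyk and Kry\'nski showed that $\tr K\ge\kappa>0$ forces a conjugate point within time $\pi\sqrt{m/\kappa}$ if $K$ is symmetric for a parallel positive definite metric. We obtain the same sharp bound when $e^{sK}$, $s\ge0$, preserves a parallel proper convex cone and, more generally, when $K$ preserves a parallel flag and is of one of these two kinds on each quotient. Each of the resulting classes of operators is a maximal convex class in which the bound holds. Conversely, a connected open class, invariant under positive rescaling and adding multiples of the identity, has an invariant cone if the first conjugate time depends continuously on the curvature and is finite for some constant curvature. For odd $m$, the trace bound forces a conjugate point within an explicit time whenever the trace-free part of $K$ has operator norm at most $3\kappa/(5m)$ in a parallel positive definite metric. This constant is optimal for odd $m\ge5$.
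\end{abstract}

\maketitle

\section{Introduction}
A \emph{dynamic pair} $(X,\VV)$ consists of a vector field $X$ and a distribution $\VV$ of rank $m$ on a manifold $M$. Geodesic sprays, Hamiltonian systems and systems of second order ODEs all give rise to such pairs. Under a regularity assumption, Jakubczyk and Kry\'nski \cite{JK1} attached to a pair a covariant derivative along $X$ and a curvature operator $K\colon\VV\to\VV$. In \cite{JK2} they defined conjugate points and proved the following Bonnet--Myers theorem \cite[Theorem 3.6]{JK2}. If, along a trajectory of $X$, the operator $K$ is symmetric for a parallel positive definite metric and $\tr K\ge\kappa>0$, then a conjugate point occurs no later than at
\[
T^*=\pi\sqrt{m/\kappa},
\]
provided that the trajectory is defined beyond this time. They also showed that conjugate points can disappear under a small non-symmetric perturbation \cite[Example 5.4]{JK2}.

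Our aim is to find out what can replace symmetry. The question is natural for control-affine systems
\[
\dot x=X(x)+\sum_{i=1}^m u_iY_i(x),\qquad \VV=\spn\{Y_1,\dots,Y_m\},
\]
which in general have no variational origin. Already a mechanical system with a non-potential force may have non-symmetric curvature.

We prove that the same bound $T^*$ holds when the metric is replaced by a parallel proper convex cone preserved by $e^{sK}$, $s\ge0$. The operators with this property form a set with nonempty interior, and they may have non-real eigenvalues. Metrics and cones can be mixed along an invariant parallel flag, and the resulting Theorem \ref{thm1} contains the theorem of \cite{JK2}. For $m=2$ it applies whenever all convex combinations of the normal curvature matrices have real eigenvalues. The hypothesis is optimal in two senses. It admits no convex weakening (Proposition \ref{p-max}). Moreover, a connected open class of matrices, invariant under positive rescaling and adding scalars, must have an invariant cone if the first conjugate time is continuous on it and finite for some constant curvature (Theorem \ref{thm3}). Finally, for odd $m$ the algebraic hypothesis can be replaced by a bound on the distance from $K$ to a scalar operator, and we find the sharp threshold for this distance (Theorem \ref{thm2}).

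Comparison theorems in the Hamiltonian setting \cite{Agr,BR} rely on symmetry of the curvature. Without symmetry, conjugate points were obtained in \cite{HM} and \cite[Theorem 3.8]{JK2} from a parallel eigenline. The closest earlier work is the Sturm theory of non-selfadjoint systems under positivity assumptions, due to Ahmad and Lazer \cite{AL}, Schmitt and Smith \cite{SS,Smith}, Tomastik \cite{Tom} and others. The link between absence of conjugate points and positive solutions comes from there. For the positive orthant our trace estimate is an easy consequence of that link, since one can compare with the diagonal entries of $K$. A general cone singles out no diagonal entries, and we reach the trace through the Koszul--Vinberg characteristic function \cite{Vin}. Homogeneous and concave functions on cones have been used to bound the growth of first order systems from below, see \cite{GLP,Mier}. We have not found in the literature the trace estimate for general cones, the converse theorem, or the sharp result in odd rank.

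Section \ref{s-pairs} recalls the notions that we need and introduces invariant cones. Theorems \ref{thm1} and \ref{thm2} are stated in Section \ref{ss-results}. Jacobi fields are studied in Section \ref{ss-Jacobi}, and the estimates are proved in Section \ref{ss-proofs}. Section \ref{s-classes} contains the two optimality results. Section \ref{s-examples} gives examples, the last of which proves the sharpness part of Theorem \ref{thm2}.

\section{Dynamic pairs, curvature and invariant cones}\label{s-pairs}

\subsection{Dynamic pairs and normal frames}
We follow \cite[Section 2]{JK2}. All data are smooth unless stated otherwise. A pair $(X,\VV)$ is \emph{regular} if $X$ does not vanish, the distribution $\DD=\VV+[X,\VV]$ has rank $2m$, and $[X,\DD]\subset\DD$. Let $c\colon[0,T)\to M$, $T\le\infty$, be a non-closed trajectory of $X$. Along $c$ there is a frame $V_1,\dots,V_m$ of $\VV$ such that
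\[
[X,[X,V_i]]+\sum_jK^j_iV_j=0
\]
for some functions $K^j_i$. It is called a \emph{normal frame} and is unique up to a constant matrix. The matrix $K(t)=(K^j_i(c(t)))$ is the \emph{normal curvature matrix}; it represents the curvature operator.

We identify each $\VV(c(t))$ with $\R^m$ by a normal frame. A field of subspaces, metrics or cones along $c$ is \emph{parallel} if it is constant under this identification. The standard scalar product is denoted by $\la\cdot,\cdot\ra$.

Every smooth matrix function $K(t)$ is a normal curvature matrix. Indeed, for
\[
X=\partial_t+\sum_i y^i\partial_{x^i}-\sum_{i,j}K^i_j(t)x^j\partial_{y^i},\qquad \VV=\spn\{\partial_{y^1},\dots,\partial_{y^m}\},
\]
the fields $\partial_{y^i}$ form a normal frame with this curvature. Hence all matrix examples below are examples of dynamic pairs.

\subsection{Invariant cones}
A cone $C\subset\R^m$ is \emph{proper} if it is closed and convex, has nonempty interior and contains no line. Its dual $C^*=\{\phi:\la\phi,v\ra\ge0\ \text{for all}\ v\in C\}$ is then proper too.

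\begin{definition}
A matrix $A$ is \emph{cross-positive} on $C$ if
\[
\la\phi,Av\ra\ge0\quad\text{whenever}\quad v\in C\setminus\{0\},\ \ \phi\in C^*\setminus\{0\},\ \ \la\phi,v\ra=0.
\]
It is \emph{strictly cross-positive} if all these inequalities are strict.
\end{definition}

By a theorem of Schneider and Vidyasagar \cite{SV}, $A$ is cross-positive on $C$ if and only if $e^{sA}C\subset C$ for all $s\ge0$. The condition depends only on the trace-free part of $A$. The following standard properties of the characteristic function of a cone (cf. \cite{Vin}) bring in the trace.

\begin{proposition}\label{p-N}
Let $C\subset\R^m$ be a proper cone. For $v\in\inte C$ put
\[
F(v)=\int_{C^*}e^{-\la\phi,v\ra}d\phi,\qquad N(v)=F(v)^{-1/m}.
\]
Then $N$ is smooth, positive, homogeneous of degree one and concave. If $A$ is cross-positive on $C$, then
\begin{equation}\label{eq-N}
dN_v(Av)\ge\frac{\tr A}{m}\,N(v),\qquad v\in\inte C.
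\end{equation}
\end{proposition}

\begin{proof}
Locally uniformly in $v\in\inte C$ we have $\la\phi,v\ra\ge\delta|\phi|$ on $C^*$, with $\delta>0$. So $F$ is finite, smooth and positive. It is also convex and homogeneous of degree $-m$. Thus $N$ is homogeneous of degree one and the set $\{N\ge1\}$ is convex. The vector $(v+w)/(N(v)+N(w))$ is a convex combination of $v/N(v)$ and $w/N(w)$. Hence $N(v+w)\ge N(v)+N(w)$, and $N$ is concave.

Let $G=e^{sA}$, $s\ge0$. Then $G^TC^*\subset C^*$, and a change of variables gives
\[
F(Gv)=\frac1{\det G}\int_{G^TC^*}e^{-\la\phi,v\ra}d\phi\le e^{-s\tr A}F(v).
\]
Therefore $N(e^{sA}v)\ge e^{s\tr A/m}N(v)$. Differentiating at $s=0$ we get \eqref{eq-N}.
\end{proof}

\begin{definition}
A \emph{parallel structure} $\St$ is a flag $0=E_0\subsetneq E_1\subsetneq\dots\subsetneq E_n=\R^m$, $n\ge1$, together with either a positive definite metric or a proper cone on each quotient $E_j/E_{j-1}$. A matrix is \emph{compatible} with $\St$ if it preserves the flag and induces on each quotient an operator which is, respectively, symmetric or cross-positive. The convex cone of all compatible matrices is denoted by $\KK(\St)$.
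\end{definition}

\section{Conjugate points without symmetry}\label{s-conjugate}

\subsection{Conjugate points}\label{ss-results}
Let $(X,\VV)$ be a regular pair and let $c\colon[0,T)\to M$ be as above. A time $t>0$ is \emph{conjugate} if
\[
\exp(tX)_*\VV(c(0))\cap\VV(c(t))\ne\{0\}.
\]
Conjugate times depend only on the normal curvature matrix. We write $t_c(K)$ for the first of them, and $t_c(K)=\infty$ if there is none in the domain of $K$. Similarly, for a function $p$ we write $t_c(p)$ for the first positive zero of the solution of $\ddot z+pz=0$, $z(0)=0$, $\dot z(0)=1$.

\begin{theorem}\label{thm1}
Suppose that, along $c$, the curvature $K$ is cross-positive on a parallel proper cone or, more generally, compatible with a parallel structure. Then
\begin{equation}\label{eq-main}
t_c(K)\le t_c\Bigl(\frac{\tr K}{m}\Bigr).
\end{equation}
In particular, if $\tr K\ge\kappa>0$ and $T^*=\pi\sqrt{m/\kappa}<T$, then there is a conjugate time in $(0,T^*]$.
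\end{theorem}

\begin{remark}
Equality holds in \eqref{eq-main} for scalar $K$. The trivial flag with a metric gives \cite[Theorem 3.6]{JK2}. The theorem can also be applied to the restriction of $K$ to an invariant parallel subspace, whose conjugate times are conjugate times of $K$. For a line this gives the estimate of \cite[Theorem 3.8(i)]{JK2}.
\end{remark}

In rank two no structure has to be given in advance.

\begin{corollary}\label{cor2}
Let $m=2$. If every convex combination of the normal curvature matrices $K(t)$, $t\in[0,T)$, has real eigenvalues, then \eqref{eq-main} holds.
\end{corollary}

In the next result $\|\cdot\|$ is the operator norm of a parallel positive definite metric. We may take it to be the standard one.

\begin{theorem}\label{thm2}
(i) Let $m$ be odd. Suppose that there are a function $q$ and constants $q_0>0$, $r\ge0$ such that, along $c$,
\[
q\ge q_0,\qquad \|K-qI\|\le r\le\tfrac35\,q_0.
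\]
Then there is a conjugate time in $(0,\pi/\sqrt{q_0-r}\,]$, provided that $\pi/\sqrt{q_0-r}<T$.

(ii) Let $m\ge2$ and $q_0,r>0$. Suppose that $m$ is even or $r>\frac35q_0$. Then there is a normal curvature matrix $K$ on $[0,\infty)$ with $\|K-q_0I\|\le r$, with $\sup\|K-K^T\|$ as small as we wish, and with no conjugate times. If $m\ne3$, it can be chosen with $\tr K\equiv mq_0$.
\end{theorem}

\begin{remark}
Take $q=\tr K/m$ in (i). Then $\tr K\ge\kappa>0$ forces a conjugate time not exceeding $\pi\sqrt{5m/(2\kappa)}$, if this number is less than $T$ and the trace-free part of $K$ has norm at most $3\kappa/(5m)$. No upper bound on the trace is needed. By (ii), the constant $3/5$ in this statement is optimal for odd $m\ge5$. For $m=3$ we claim optimality only when $q$ is allowed to differ from $\tr K/m$. The condition $r\le\frac35q_0$ is the quarter pinching $q_0-r\ge\frac14(q_0+r)$.
\end{remark}

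\subsection{Jacobi vector fields}\label{ss-Jacobi}
In a normal frame, vertical Jacobi fields are the solutions of $\ddot u+Ku=0$. By \cite[Proposition 3.12]{JK2}, a time $t>0$ is conjugate if and only if a nontrivial solution vanishes at $0$ and at $t$. Equivalently $\det P(t)=0$, where
\[
\ddot P+KP=0,\qquad P(0)=0,\quad \dot P(0)=I.
\]
We use this description for piecewise continuous $K$ as well. Write $P(t)=t\tilde P(t)$, where $\tilde P(t)=\int_0^1\dot P(st)\,ds$ and $\tilde P(0)=I$. We shall need four elementary facts.

\begin{itemize}
\item[(J1)] The function $\tilde P$ on $[0,b]$ depends continuously, in the uniform norm, on $K\in L^1[0,b]$. In particular, $t_c(K)>b$ is an open condition.
\item[(J2)] Where $P$ is invertible, $W=-\dot PP^{-1}$ satisfies $\dot W=W^2+K$. As long as this solution $W$ continues, $P$ solves $\dot P=-WP$ and remains invertible.
\item[(J3)] A constant $K$ has a conjugate time if and only if it has a positive real eigenvalue. Indeed, $\det P(t)$ is the product of $\sin(t\sqrt\lambda)/\sqrt\lambda$ over the eigenvalues $\lambda$.
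\item[(J4)] $K$ and $K^T$ have the same conjugate times. Indeed, if $Q$ is the solution corresponding to $K^T$, then $\dot Q^TP=Q^T\dot P$. So $P(t)v=0$, $v\neq0$, implies $Q(t)^T\dot P(t)v=0$ with $\dot P(t)v\ne0$.
\end{itemize}

The next proposition is a version of the positivity principle of \cite{AL,SS,Smith}, in the form that we need.

\begin{proposition}\label{p-pos}
Let $K(t)$, $t\in[0,b]$, be strictly cross-positive on a proper cone $C$, and let $t_c(K)>b$. Then $\tilde P(t)\tilde P(b)^{-1}a\in\inte C$ for all $a\in\inte C$ and $t\in[0,b]$.
\end{proposition}

\begin{proof}
The function $U(s,\beta)=\tilde P(s\beta)\tilde P(\beta)^{-1}a$ is continuous and nonzero on $[0,1]\times[0,b]$. It equals $a$ when $\beta=0$ or $s=1$. Suppose that it leaves $\inte C$, and fix the least $\beta$ for which this happens. Then $\beta>0$, all values of $U(\cdot,\beta)$ are in $C$, and $U(s_0,\beta)\in\partial C$ for some $s_0<1$. Choose $\phi\in C^*\setminus\{0\}$ orthogonal to $U(s_0,\beta)$, and put
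\[
f(t)=\la\phi,P(t)\tilde P(\beta)^{-1}a\ra=t\la\phi,U(t/\beta,\beta)\ra\ge0,\qquad t\in[0,\beta].
\]
At $t_0=s_0\beta$ we have $f=\dot f=0$. For $t_0>0$ this holds because $t_0$ is an interior minimum, and for $t_0=0$ it follows from the formula. By strict cross-positivity and continuity,
\[
\ddot f(t)=-t\la\phi,K(t)U(t/\beta,\beta)\ra<0
\]
for $t$ slightly larger than $t_0$. Thus $f$ takes negative values, a contradiction.
\end{proof}

\subsection{Proofs}\label{ss-proofs}
The proof of the Cartan--Hadamard theorem in \cite{JK2} applies a convex function, the norm, to a Jacobi field. We get an estimate in the opposite direction by applying the concave function $N$.

\begin{proof}[Proof of Theorem \ref{thm1}]
Put $\tau=\tr K/m$ and fix $b\in(0,T)$ with $t_c(K)>b$. We have to show that $t_c(\tau)>b$. It suffices to find a function
\begin{equation}\label{eq-super}
y(t)=th(t),\quad h\ \text{smooth and positive on}\ [0,b],\qquad \ddot y+\tau y\le0\ \ \text{on}\ (0,b].
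\end{equation}
Indeed, suppose that the solution of $\ddot z+\tau z=0$, $z(0)=0$, $\dot z(0)=1$, has its first positive zero at $t_1\le b$. The function $y\dot z-\dot yz$ vanishes at $0$ and has derivative $-z(\ddot y+\tau y)\ge0$ on $(0,t_1]$. Hence $y(t_1)\dot z(t_1)\ge0$, whereas $y(t_1)>0>\dot z(t_1)$.

\emph{The case of a cone.} Choose $e\in\inte C$ and $e_*\in\inte C^*$. For $\e>0$ the matrix $K+\e ee_*^T$ is strictly cross-positive and has larger trace than $K$. For small $\e$ it has no conjugate time in $(0,b]$, by (J1). A function \eqref{eq-super} for this matrix serves for $K$ too. So we may assume that $K$ is strictly cross-positive.

By Proposition \ref{p-pos}, the Jacobi field $u(t)=P(t)\tilde P(b)^{-1}e$ has the form $tU(t)$ with smooth $U\colon[0,b]\to\inte C$. Put $y=tN(U)$, so that $y=N(u)$ for $t>0$. Proposition \ref{p-N} gives
\[
\ddot y=d^2N_u(\dot u,\dot u)-dN_u(Ku)\le-\tau y.
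\]

\emph{The case of a metric.} This is classical. In an orthonormal basis $\dot P^TP=P^T\dot P$, so $W$ is symmetric. For $y=t(\det\tilde P)^{1/m}$ we have $\dot y/y=-\tr W/m$, and (J2) gives
\[
\frac{\ddot y}{y}=-\tau-\frac{\tr W^2}{m}+\Bigl(\frac{\tr W}{m}\Bigr)^2\le-\tau.
\]

\emph{The general case.} Let $K_j$ be the operator induced on $E_j/E_{j-1}$, let $m_j$ be the dimension of this quotient, and put $\tau_j=\tr K_j/m_j$, $\theta_j=m_j/m$. The matrix $P$ preserves the flag and induces on the quotients the solutions $P_j$ corresponding to $K_j$. Since $\det P=\prod\det P_j$, we have $t_c(K_j)>b$. The preceding cases give functions $y_j$ satisfying \eqref{eq-super} for $\tau_j$. Put $y=\prod y_j^{\theta_j}$ and $\ell_j=\dot y_j/y_j$. Since $\sum\theta_j=1$, the function $y$ has the required form and
\[
\frac{\ddot y}{y}=\sum\theta_j\frac{\ddot y_j}{y_j}-\sum\theta_j\ell_j^2+\Bigl(\sum\theta_j\ell_j\Bigr)^2\le-\sum\theta_j\tau_j=-\tau.
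\]
This proves \eqref{eq-main}. The last assertion follows from the scalar Sturm comparison theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor2}]
A $2\times2$ matrix $A$ has real eigenvalues if and only if the quadratic form $\omega_A(v)=\det(v,Av)$ is not definite. Let $A$ run over the convex hull of the matrices $K(t)$. The forms $\omega_A$ make up a convex set which misses both open cones of definite forms. Separating it from each of them, we get nonzero positive semidefinite matrices $S_1,S_2$ with
\[
\tr(S_1\omega_A)\le0\le\tr(S_2\omega_A).
\]
Two positive semidefinite forms can be diagonalized simultaneously, and we can do so in a basis of determinant one. If $S_i=\diag(x_i,y_i)$, the inequalities read
\[
x_1A_{21}\le y_1A_{12},\qquad x_2A_{21}\ge y_2A_{12}.
\]
With $d=x_2y_1-x_1y_2$ they imply $dA_{12}\ge0$ and $dA_{21}\ge0$. If $d\ne0$, all the matrices $A$ are therefore cross-positive on the quadrant $\{v_1\ge0,\ dv_2\ge0\}$. If $d=0$, then $S_2$ is a positive multiple of $S_1$, and $x_1A_{21}=y_1A_{12}$. In this case all $A$ are symmetric for the metric $\diag(y_1,x_1)$ when $x_1y_1>0$, and have a common eigenline when $x_1y_1=0$. Theorem \ref{thm1} applies in each case.
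\end{proof}

For Theorem \ref{thm2} we need a spectral gap which depends only on a lower bound for the coefficient. It is a one-dimensional weighted form of the Lichnerowicz estimate \cite{Lich}, with the usual proof.

\begin{lemma}\label{l-gap}
Let $p\ge p_0>0$ and $b=t_c(p)<\infty$. Then the first Dirichlet eigenvalue of $-d^2/dt^2-p$ on $[0,b]$ is $0$, and the second is at least $3p_0$.
\end{lemma}

\begin{proof}
The solution of $\ddot y+py=0$, $y(0)=0$, $\dot y(0)=1$, is positive on $(0,b)$ and vanishes at $b$. So it is the first eigenfunction. Let $\mu$ be the second eigenvalue and write its eigenfunction as $fy$. The zeros of $y$ are simple, so $f$ is smooth on $[0,b]$. It is nonconstant and satisfies
\[
y\ddot f+2\dot y\dot f=-\mu yf.
\]
Multiplying by $yf$ and integrating over $[0,b]$, we get $E:=\int y^2\dot f^2=\mu\int y^2f^2>0$. Integration by parts also gives $\int4y\dot y\dot f\ddot f=-2\int(\dot y^2-py^2)\dot f^2$. Since $\alpha^2+2\beta^2\ge\frac13(\alpha+2\beta)^2$ for real $\alpha,\beta$, we obtain
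\[
\mu E=\int(y\ddot f+2\dot y\dot f)^2=\int\bigl(y^2\ddot f^2+2\dot y^2\dot f^2+2py^2\dot f^2\bigr)\ge\tfrac13\mu E+2p_0E.
\]
Hence $\mu\ge3p_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Part (ii) is proved in Example \ref{ex-sharp}. For (i) we combine the lemma with a non-resonance argument going back to Dolph \cite{Dolph} and with the parity of $m$. The case $r=0$ is scalar, so let $r>0$.

Put $b=t_c(q-r)\le\pi/\sqrt{q_0-r}$, and consider $H=-d^2/dt^2-q$ with Dirichlet conditions on $[0,b]$. By Lemma \ref{l-gap}, its first eigenvalue is $-r$ and the others are at least $3(q_0-r)-r\ge r$. Thus $\|Hu\|_{L^2}\ge r\|u\|_{L^2}$ for all smooth $u\colon[0,b]\to\R^m$ vanishing at the endpoints.

Let $P_\theta$ correspond to $K_\theta=qI+\theta(K-qI)$, $0\le\theta\le1$. A Jacobi field $u$ of $K_\theta$ satisfies $\|Hu\|_{L^2}\le\theta r\|u\|_{L^2}$. If $\theta<1$ and $u(0)=u(b)=0$, it follows that $u=0$. Hence $\det P_\theta(b)\ne0$ for $\theta<1$.

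We have $P_0=zI$, where $\ddot z+qz=0$. The operator $H$ has exactly one negative eigenvalue and no kernel. By Sturm's oscillation theorem \cite[Chapter XI]{Hartman}, $z$ has exactly one zero in $(0,b)$, and so $z(b)<0$. As $m$ is odd, $\det P_0(b)<0$. Continuity in $\theta$ gives $\det P_1(b)\le0$. Since $\det P_1(t)>0$ for small $t>0$, there is a conjugate time in $(0,b]$.
\end{proof}

\section{Classes of curvature operators}\label{s-classes}
We now ask how far the hypothesis of Theorem \ref{thm1} is necessary. First, none of the classes $\KK(\St)$ can be enlarged to a convex class in which positive trace still forces conjugate points.

\begin{proposition}\label{p-max}
Let $\St$ be a parallel structure and let $A\notin\KK(\St)$. Then the convex hull of $\KK(\St)\cup\{A\}$ contains a matrix with positive trace which, as a constant curvature, has no conjugate times.
\end{proposition}

Second, we consider conditions on the curvature which survive small perturbations.

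\begin{definition}
An \emph{open class} is a nonempty connected open set $\UU$ of real $m\times m$ matrices such that $aA+bI\in\UU$ for all $A\in\UU$, $a>0$, $b\in\R$.
\end{definition}

The maps $A\mapsto aA+bI$ describe how the coefficient of the Jacobi equation changes under a Liouville change of time. The strictly cross-positive matrices on a proper cone form an open class. The next theorem says that an open class in which conjugate points exist and are stable is contained in one of these.

\begin{theorem}\label{thm3}
For an open class $\UU$ the following conditions are equivalent.

(a) The function $t_c$, with values in $(0,\infty]$, is continuous on the space of smooth curves $K\colon[0,\infty)\to\UU$ with the topology of locally uniform convergence, and it is finite for at least one constant curve.

(b) There is a proper cone on which all matrices in $\UU$ are cross-positive.

\noindent In particular, (a) implies the sharp estimate \eqref{eq-main} for all curvatures with values in $\UU$.
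\end{theorem}

\begin{proof}[Proof of the implication (b)$\Rightarrow$(a)]
Finiteness follows from Theorem \ref{thm1}, and lower semicontinuity from (J1). Since $\UU$ is open, its elements are strictly cross-positive on the given cone $C$. Suppose that upper semicontinuity fails. Then there are $K_n\to K$ and $b$ with $t_0:=t_c(K)<b<t_c(K_n)$.

By Proposition \ref{p-pos}, each $K_n$ has a Jacobi field $u_n\colon[0,b]\to C$ with $u_n(0)=0$ and $|\dot u_n(0)|=1$. A subsequence converges to a nontrivial Jacobi field $u\colon[0,b]\to C$ of $K$ with $u(0)=0$. We have $u(t_0)\ne0$, since otherwise $\pm\dot u(t_0)\in C$ and so $u\equiv0$.

The matrices $K(t)^T$ are strictly cross-positive on $C^*$, and $t_c(K^T)=t_0$ by (J4). Let $Q=t\tilde Q$ be the corresponding solution. The matrix $\tilde Q(t)^{-1}$ is unbounded as $t\uparrow t_0$, and $\inte C^*$ contains a basis. So there are $a\in\inte C^*$ and $b_k\uparrow t_0$ such that $w_k=\tilde Q(b_k)^{-1}a$ satisfies $|w_k|\to\infty$. By Proposition \ref{p-pos}, the field $Q(t)w_k/|w_k|$ lies in $C^*$ on $[0,b_k]$. Its value at $b_k$ tends to zero. Passing to a subsequence, we get a nontrivial solution $\phi\colon[0,t_0]\to C^*$ of $\ddot\phi+K^T\phi=0$ with $\phi(0)=\phi(t_0)=0$.

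Put $\xi=-\dot\phi(t_0)\in C^*\setminus\{0\}$. The function $\la\dot\phi,u\ra-\la\phi,\dot u\ra$ is constant and vanishes at $0$. Hence $\la\xi,u(t_0)\ra=0$. Thus the nonnegative function $\la\xi,u\ra$ has an interior minimum at $t_0$. But its second derivative there is $-\la\xi,K(t_0)u(t_0)\ra<0$, a contradiction.
\end{proof}

For the converse we treat the Riccati equation as a control system with control $K$. The cone will be generated by leading eigenvectors, as in Benoist's criterion for linear groups \cite{Ben}. Here they are eigenvectors of reachable states.

\begin{proof}[Proof of the implication (a)$\Rightarrow$(b)]
\emph{Step 1. The reachable set.} Call a curve $K$ on $[0,b]$ \emph{admissible} if it consists of finitely many pieces, each of which is either identically zero or a continuous map of a closed interval into $\UU$. Let $\RR$ be the set of all values $W(b)=-\dot P(b)P(b)^{-1}$, where $b>0$, $K$ is admissible and $t_c(K)>b$.

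The set $\RR$ contains $-I$. Replacing $K(t)$ by $a^2K(at)$ shows that it is invariant under multiplication by $a>0$. In particular $0\in\overline\RR$. Let $W=W(b)\in\RR$. Appending a zero piece gives $P(b+s)=(I-sW)P(b)$. Hence
\begin{equation}\label{eq-flow}
W(I-tW)^{-1}\in\RR\quad\text{if}\quad\det(I-sW)\ne0\ \text{for}\ 0\le s\le t.
\end{equation}
For $L\in\UU$ we may append instead the piece
\begin{equation}\label{eq-kick}
K(b+s)=L/\delta-(W+sL/\delta)^2,\qquad 0\le s\le\delta.
\end{equation}
It lies in $\UU$ for small $\delta$, locally uniformly in $L$. The Riccati equation then has the solution $W+sL/\delta$, so $W+L\in\RR$ by (J2). Since $\UU$ is open, it follows that
\[
\OO:=\overline\RR+\UU=\RR+\UU\subset\RR.
\]
The set $\OO$ is open, contains $\UU$, and is invariant under adding multiples of $I$.

\emph{Step 2. If $W\in\OO$ has real eigenvalues, then the largest of them, $\rho(W)$, is algebraically simple.} Suppose not. Write $W$ in upper triangular form on the generalized eigenspace of $\rho(W)$. Decrease slightly all diagonal entries of this block except the first two, make the $(1,2)$ entry nonzero, and add a suitable multiple of $I$. We obtain a matrix $W_0\in\OO$ which, in some basis, belongs to the family
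\[
W_\eta=\begin{pmatrix}1&1\\-\eta&1\end{pmatrix}\oplus W',
\]
where all real eigenvalues of $W'$ are less than $1$. Then
\[
\det(I-sW_\eta)=\bigl((1-s)^2+\eta s^2\bigr)\det(I-sW'),
\]
and the last factor is positive on $[0,1+a]$ for some $a>0$.

For $|\eta|\le\eta_0$, with $\eta_0$ small, write $W_\eta=W_*+L_\eta$, where $W_*\in\RR$ is fixed and $L_\eta\in\UU$. By \eqref{eq-kick}, $W_\eta$ is reached at a common time $b$ by admissible curves $K_\eta$ which have common break points and depend continuously on $\eta$. Extend them by zero up to $b_1=b+1+a$. After decreasing $\eta_0$, the function $d(\eta,t)=\det\tilde P_\eta(t)$ satisfies
\begin{equation}\label{eq-jump}
d(\eta_0,\cdot)>0\ \text{on}\ [0,b_1],\qquad d(-\eta_0,b+1)<0,\qquad d(\cdot,b_1)>0\ \text{on}\ [-\eta_0,\eta_0].
\end{equation}

We now make the curves smooth and $\UU$-valued. Replace the zero pieces by a small fixed element of $\UU$. At a break point, the one-sided limits form two paths in $\UU$ parametrized by $\eta$. They are freely homotopic because $\UU$ is path connected, and we remove the jump by running through such a homotopy in a short time. Finally, extend the curves by constants outside $[0,b_1]$ and mollify in $t$. They stay in $\UU$, since their values form a compact subset of this open set.

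These changes can be made arbitrarily small in $L^1[0,b_1]$, uniformly in $\eta$. By (J1) they preserve \eqref{eq-jump}. For the resulting continuous family, $t_c(K_\eta)$ takes values above and below $b_1$ but never equals $b_1$. This contradicts (a).

\emph{Step 3. Leading eigenvectors.} A simple real eigenvalue persists under perturbation, and a limit of real eigenvalues is real. By Step 2, the matrices having a real eigenvalue therefore form an open and closed subset of $\OO$, and $\rho$ is continuous on it. This subset meets $\UU$, by (a) and (J3), so it contains $\UU$.

Let $\Psi$ be the set of nonzero vectors which span the image of a rank one projection belonging to $\overline\RR$. Every eigenvector of $W\in\OO$ for $\rho(W)$ lies in $\Psi$. Indeed, we may assume that $\rho(W)=1$. Then $(1-t)W(I-tW)^{-1}\in\RR$ for $0\le t<1$, by \eqref{eq-flow}. As $t\uparrow1$, this matrix tends to the spectral projection of the eigenvalue $1$. In particular $\Psi\ne\emptyset$.

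Fix $\psi\in\Psi$, a projection $R=\psi\phi^T\in\overline\RR$, and $L\in\UU$. For $\mu\ge0$ we have $L+\mu R\in\OO$. So $\lambda(\mu)=\rho(L+\mu R)$ is defined and continuous on $[0,\infty)$. It tends to $\infty$, because $R+L/\mu$ has a real eigenvalue close to $1$ for large $\mu$. Let $\phi_L$ be an eigenvector of $L^T$ for $\rho(L)$. We claim that
\begin{equation}\label{eq-Psi}
\la\phi_L,\psi\ra\ne0,\qquad (sI-L)^{-1}\psi\in\Psi\quad\text{for}\ s>\rho(L).
\end{equation}
If $\la\phi_L,\psi\ra=0$, then $\rho(L)$ is an eigenvalue of $L+\mu R$ for every $\mu$. Let $\mu_0$ be the largest $\mu$ with $\lambda(\mu)=\rho(L)$. The distinct eigenvalues $\lambda(\mu)$ and $\rho(L)$ merge as $\mu\downarrow\mu_0$, which contradicts Step 2. Next, every $s>\rho(L)$ equals $\lambda(\mu)$ for some $\mu>0$. The corresponding eigenvector $v\in\Psi$ satisfies $(sI-L)v=\mu\la\phi,v\ra\psi$. So it is a nonzero multiple of $(sI-L)^{-1}\psi$, and \eqref{eq-Psi} follows.

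\emph{Step 4. The cone.} Fix $L_0\in\UU$ and put $\Psi_+=\{\psi\in\Psi:\la\phi_{L_0},\psi\ra>0\}$. This set is nonempty by \eqref{eq-Psi}. Its closed convex hull $C$ is a nonzero cone contained in a half-space.

Let $\psi\in\Psi_+$ and $L\in\UU$. For $t\ge0$ with $t\|L\|<1$, the vector $(I-tL)^{-1}\psi$ lies in $\Psi$ and so is never orthogonal to $\phi_{L_0}$. By continuity in $t$ it lies in $\Psi_+$. Consequently $e^{sL}=\lim_n(I-sL/n)^{-n}$ preserves $C$ for all $s\ge0$.

The subspaces $\spn C$ and $C\cap(-C)$ are thus invariant under all $L\in\UU$. Since $\UU$ is open, they are invariant under all matrices. Hence $\spn C=\R^m$ and $C\cap(-C)=\{0\}$. So $C$ is proper and (b) holds.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p-max}]
We may replace $A$ by $A+A'$ with $A'\in\KK(\St)$. It suffices to find $B\in\KK(\St)$ with eigenvalues $1,1,0,\dots,0$ such that, for small $\e>0$, the two eigenvalues of $B+\e A$ near $1$ are not real. Then $B+\e A-I/m$ lies in the convex hull, has trace close to $1$ and has no positive real eigenvalue, so (J3) applies.

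Suppose that $\la\phi,\psi\ra=0$ and $\la\phi_1,\psi\ra=\la\phi,\psi_1\ra=1$. Put
\begin{equation}\label{eq-B}
B=\psi\phi_1^T+\psi_1\phi^T,\qquad \beta=\la\phi_1,\psi_1\ra.
\end{equation}
Then $B\psi=\psi$, $B\psi_1=\beta\psi+\psi_1$, and $B$ vanishes on $\{\phi,\phi_1\}^\perp$. On the invariant plane of $B+\e A$ close to $\spn\{\psi,\psi_1\}$, the characteristic polynomial has discriminant $4\e\beta\la\phi,A\psi\ra+O(\e^2)$. So \eqref{eq-B} will do if $B\in\KK(\St)$ and $\beta\la\phi,A\psi\ra<0$.

Suppose first that $AE_j\not\subset E_j$ for some $j$. Then $\la\phi,A\psi\ra\ne0$ for a dense set of pairs $(\psi,\phi)\in E_j\times E_j^\perp$. Choose such a pair for which $\psi$ is nonzero in $E_j/E_{j-1}$ and $\phi$ is nonzero as a functional on $E_{j+1}/E_j$. If these quotients carry cones, require also that $\psi$ lie in the interior of the cone, respectively that $\phi$ lie in the interior of the dual cone. We can then choose $\phi_1\in E_{j-1}^\perp$ and $\psi_1\in E_{j+1}$ so that $\psi\phi_1^T$ and $\psi_1\phi^T$ induce, on these two quotients, rank one projections which are orthogonal or preserve the cone. On the other quotients they induce zero, so $B\in\KK(\St)$. Adding a multiple of $\phi$ to $\phi_1$ leaves the induced maps unchanged and gives $\beta$ the required sign.

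Otherwise $A$ preserves the flag and violates the condition on some quotient. We split the flag and take $B$ supported in the corresponding diagonal block, which reduces the problem to $n=1$. For a cone, there are $\psi\in C$ and $\phi\in C^*$ with $\la\phi,\psi\ra=0>\la\phi,A\psi\ra$. Normalized vectors $\psi_1\in\inte C$ and $\phi_1\in\inte C^*$ give $BC\subset C$ and $\beta>0$. For a metric, we subtract from $A$ its symmetric part, so that $A$ is skew and nonzero. Let $B$ be the orthogonal projection onto an invariant plane on which $A$ has eigenvalues $\pm i\omega\ne0$. Then $B+\e A$ has the eigenvalues $1\pm i\e\omega$.
\end{proof}

\section{Special cases}\label{s-examples}
In the examples the trajectory is defined on $[0,\infty)$.

\begin{example}{\bf The Lorentz cone.}
Let $C=\{(x_0,x)\in\R\times\R^{m-1}:x_0\ge|x|\}$. Up to positive factors, the orthogonal pairs in $C\times C^*$ are $(1,v)$, $(1,-v)$ with $|v|=1$. Hence
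\[
K=\begin{pmatrix}a&\xi^T\\ \zeta&D\end{pmatrix}\quad\text{is cross-positive if and only if}\quad a-\la Dv,v\ra+\la\xi-\zeta,v\ra\ge0\ \ \text{for}\ |v|=1.
\]
The skew part of $D$ is unrestricted. In particular, $K=I+\Omega(t)$ has a conjugate time in $(0,\pi]$ for \emph{every} curve $\Omega$ in $\mathfrak{so}(1,m-1)$, however large.

Let $m=3$, and suppose that the values of $\Omega$ span $\mathfrak{so}(1,2)$ and include a nonzero infinitesimal rotation $\Omega_0$. Then $K$ has no nontrivial invariant parallel subspace and is not symmetric for any positive definite metric. So the existence theorems of \cite{HM,JK2} do not apply. Nor is $K$ cross-positive on a proper polyhedral cone, since no such cone is invariant under the rotations $e^{s\Omega_0}$.
\end{example}

\begin{example}{\bf A matrix equation.}
Let $A(t)$ be an arbitrary real $n\times n$ matrix function. Consider the system
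\[
\ddot Z+A(t)Z+ZA(t)^T=0
\]
for symmetric matrices $Z$. Here $m=n(n+1)/2$ and $\tr K=(n+1)\tr A$. The map $e^{sK}Z=e^{sA}Ze^{sA^T}$ preserves the positive semidefinite cone. By Theorem \ref{thm1}, the single assumption $\tr A\ge\kappa>0$ gives a conjugate time in $(0,\pi\sqrt{n/(2\kappa)}\,]$. The vector system $\ddot x+Ax=0$ may have none.
\end{example}

\begin{example}{\bf Mechanical control systems.}
For the fully actuated system $\ddot x=F(x)+u$ in $\R^3$, the frame $\partial_{\dot x^i}$ is normal and $K=-\partial F/\partial x$, cf. \cite[Section 5]{JK2}. The force need not be potential. Suppose that, along a non-closed free trajectory, $-\operatorname{div}F\ge\kappa>0$ and the trace-free part of $\partial F/\partial x$ has norm at most $\kappa/5$. Then Theorem \ref{thm2} gives a conjugate time in $(0,\pi\sqrt{15/(2\kappa)}\,]$.
\end{example}

\begin{example}\label{ex-sharp}{\bf Removing conjugate points in pairs.}
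We prove Theorem \ref{thm2}(ii). Let $J$ be the rotation of $\R^2$ by $\pi/2$, let $a(t)$ be any real function, and let $\e\ne0$. The block $a(t)I+\e J$ has no conjugate times. Indeed, in complex notation a nontrivial solution of $\ddot z+(a+i\e)z=0$ with $z(0)=0$ satisfies
\[
\operatorname{Im}(\bar z\dot z)(t)=-\e\int_0^t|z|^2\ne0,\qquad t>0.
\]
For $a=1$ this is the system of \cite[Example 5.4]{JK2}. Direct sums of such blocks with $a=q_0$ settle the case of even $m$.

Let $m=3$. After rescaling time we may assume that $q_0=\frac52$ and $r=\frac32+2\eta$ with $\eta>0$. We first construct a diagonal curvature all of whose conjugate times are double. Choose a small $\delta\in(0,\pi/4)$ and a smooth function $\beta\colon[0,\infty)\to[0,1]$ equal to $1$ on $[0,\pi/\sqrt{4+\eta}\,]$ and to $0$ on $[\pi/2-\delta,\infty)$. Zeros of scalar solutions are simple, so $t_c(1+\theta\beta)$ is continuous in $\theta\ge0$. It equals $\pi$ for $\theta=0$ and is less than $\pi/2$ for $\theta=3+\eta$. Thus there is a function $k=1+\theta\beta$ with $1\le k\le4+\eta$ and $t_c(k)=\pi/2$. Put
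\[
D=\diag(4,k,1),\qquad\text{so that}\quad\|D-q_0I\|\le\tfrac32+\eta.
\]

Let $y_1=\sin2t$ and $y_3=\sin t$, and let $y_2$ solve $\ddot y_2+ky_2=0$, $y_2(0)=0$, $\dot y_2(0)=1$. For $t\ge\pi/2-\delta$ the function $y_2$ is a multiple of $\cos t$. The positive zeros of $y_1y_2y_3$ are the points $t_j=j\pi/2$, $j\ge1$. Exactly two factors vanish at $t_j$, namely $y_1$ and $y_i$, where $i=i(j)$ equals $2$ for odd $j$ and $3$ for even $j$. The product $y_1y_i$ has a constant sign $\sigma_j$ for $0<|t-t_j|<\delta$.

Let $\chi$ be a smooth function supported in $(-\delta,\delta)$ and equal to $1$ near $0$. Write $s_j=t-t_j$, denote the matrix units by $E_{kl}$, and define
\[
Y(t)=\diag(y_1,y_2,y_3)+\e\sum_{j\ge1}\chi(s_j)\bigl(\cos(2s_j)E_{1,i(j)}-\sigma_j\cos(s_j)E_{i(j),1}\bigr).
\]
For $|s_j|<\delta$, with $l$ the index different from $1$ and $i$, we have
\[
\det Y=y_l\bigl(y_1y_i+\sigma_j\e^2\chi(s_j)^2\cos(2s_j)\cos(s_j)\bigr).
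\]
The two terms in brackets never have opposite signs and do not vanish together. Hence $\det Y\ne0$ and $|\det Y|\ge|y_1y_2y_3|$ for all $t>0$.

The matrix $\ddot Y+DY$ is $O(\e)$, and it vanishes unless some $s_j$ lies in the support of $\dot\chi$. On that set $Y^{-1}$ is bounded uniformly in $t$ and $0<\e\le1$. This follows from the bound on the determinant and from the $2\pi$-periodicity of $Y$ for $t\ge\pi/2-\delta$. Therefore
\[
K=D-(\ddot Y+DY)Y^{-1}
\]
is smooth, equals $D$ near $t=0$, and satisfies $K=D+O(\e)$ uniformly on $[0,\infty)$. We have $\ddot Y+KY=0$, $Y(0)=0$, and $\dot Y(0)$ is invertible. So $K$ has no conjugate times. For small $\e$ it satisfies $\|K-q_0I\|\le r$ and $\|K-K^T\|=O(\e)$.

For odd $m\ge5$, add $(m-3)/2$ blocks $a(t)I+\e J$ with
\[
a=q_0-\frac{\tr K-3q_0}{m-3}.
\]
The total trace is then $mq_0$. Since $\tr K-3q_0=k-q_0+O(\e)$, we have $|a-q_0|\le r/2$ for small $\e$. So the bounds are preserved, and the proof is complete.
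\end{example}

\end{document}
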